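# Sharp Limits for Sparse Estimation by Interpolation with Gaussian Fake Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interpolation of $n$ noisy linear observations by a model with $p_S$ underlying features and $p_F$ fake ones. Hellkvist, Özçelikkale and Ahlén showed that fake features can lower the error of the minimum $\ell_2$-norm interpolator on the underlying parameters. We ask how far this effect can be pushed by any *blind* interpolator, i.e., one that is not told which features are fake. The features are standard Gaussian, the noise is Gaussian with variance $\sigma^2$, and the unknown is $s$-sparse with subexponential signal-to-noise ratio, where $\ell=\log(p_S/s)\to\infty$ and $s\ell=o(n)$. Let $\bar p=p_S+p_F$. For $n=O(p_S)$ and $n+2\le\bar p\le np_S/s$, we show that the smallest worst-case mean squared error is
$$(1+o(1))\,\sigma^2\Big[\frac{np_S}{\bar p(\bar p-n-1)}+\frac{2s\ell}{n}\Big].$$
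The first term is the noise term of the minimum $\ell_2$-norm interpolator, and the second is the minimax risk over all estimators. We also show that plain basis pursuit attains the minimax risk, including its constant, when $np_S/(s\ell^2)\ll\bar p\le np_S/s$. The left-hand condition is necessary for every blind interpolator that uses at most $n$ features.

## I. Introduction

This paper concerns the largest gain that fake features can give an estimator which fits its data exactly. The observations follow $y\approx A_Sx_S+A_Cx_C$, whereas the estimator works with the model $y=A_Sx_S+A_Fx_F$. The features $A_C$ are missing from the model, and the fake features $A_F$ are independent of the data. The error is measured on $x_S$.

This framework is due to Hellkvist, Özçelikkale and Ahlén [1]. For standard Gaussian features and $\bar p\ge n+2$, their Theorem 1 gives the mean squared error (MSE) of the minimum $\ell_2$-norm interpolator as
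$$\varepsilon_S=\sigma^2V+\Big(1-\frac n{\bar p}-\frac{p_Fn(\bar p-n)}{(\bar p-1)\bar p(\bar p+2)}\Big)\|x_S\|^2,\qquad V=\frac{np_S}{\bar p(\bar p-n-1)}.\tag{1}$$
Here $\sigma^2$ is the combined power of the noise and the missing signal. Fake features drive the noise term $V$ to zero. However, the coefficient of $\|x_S\|^2$ is at least $(1-n/\bar p)^2$, so the signal is lost along with the noise. We ask which of the two terms a better interpolator could avoid when $x_S$ is sparse.

For $\ell_2$ methods, noise features are known to imitate ridge regularization [2]–[4]. The idea of appending random columns to an $\ell_1$ problem is also known. The closest work is the Noise Collector of Moscoso et al. [5], which weights the true and the appended columns differently and gives guarantees on the recovered support. Koehler et al. [6] prove consistency of basis pursuit with low-variance junk features, and Adamczak et al. [7] study a related self-regularization of $\ell_q$ interpolators, $q>1$. In our setting, as in [1], the fake features have the same distribution as the underlying ones and receive the same treatment.

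For such isotropic features and sufficiently sparse unknowns, Wang et al. [8] showed that the *total* squared error of basis pursuit is about $\sigma^2/\log(\bar p/n)$. Kur and Pathak [9] refined this up to a remainder of order $\sigma^2/\log^2(\bar p/n)$. The error on $x_S$ can be polynomially smaller than this remainder, so these results do not determine it. Lower bounds on the total error of general and of sparse interpolators are given in [10], [11].

Under the Gaussian and sparsity assumptions of Section II, our contributions are the following:

- We find the smallest worst-case MSE of blind interpolation, with its constant, for $n=O(p_S)$ and $n+2\le\bar p\le np_S/s$. The noise term of (1) cannot be improved, while the other term can be replaced by the minimax risk.
- We find the MSE of basis pursuit in each single coordinate, up to a factor $1+o(1)$, when $\bar p/n\to\infty$ and $s\log(\bar p/n)=o(n)$. It follows that a suitable number of fake features makes basis pursuit asymptotically minimax among all estimators.
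- We show that no blind interpolator with at most $n$ non-zero coefficients becomes minimax at a model size of smaller order than basis pursuit does.

Section II states the problem. Section III treats general blind interpolators, and Section IV treats basis pursuit. Sections V and VI contain discussions and conclusions. The proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_0$ counts non-zero entries, and $A^+$ is the pseudoinverse. An index set used as a subscript selects entries or columns, and $S=\{1,\dots,p_S\}$. All parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $f\sim g$ if $f/g\to1$ and $f\ll g$ if $f/g\to0$.

## II. Problem Statement

### A. The Underlying System and the Misspecified Model

The observations are
$$y=A_Sx_S+A_Cx_C+v\in\mathbb R^n,$$
where $x_S\in\mathbb R^{p_S}$ and $x_C$ are deterministic and $v\sim\mathcal N(0,\sigma_v^2I_n)$. The matrices $A_S$, $A_C$ and $A_F\in\mathbb R^{n\times p_F}$ have i.i.d. $\mathcal N(0,1)$ entries and are independent of each other and of $v$. With $\bar A=[A_S,A_F]$ and $x=[x_S^{\mathrm T},0]^{\mathrm T}\in\mathbb R^{\bar p}$, we have
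$$y=\bar Ax+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),\qquad\sigma^2=\|x_C\|^2+\sigma_v^2,$$
where $w$ is independent of $\bar A$. We assume $\sigma>0$.

An estimator $\hat x\in\mathbb R^{\bar p}$ is a possibly randomized function of $(\bar A,y)$. Its errors are
$$\varepsilon_S=\mathbb E\|\hat x_S-x_S\|^2,\qquad\varepsilon_F=\mathbb E\|\hat x_F\|^2,$$
where the expectations include the features. The parameter MSE of [1] is $\varepsilon_S+\|x_C\|^2$, and the output MSE is $\varepsilon_S+\varepsilon_F+\sigma^2$.

### B. Blind Interpolators

An estimator is an *interpolator* if $\bar A\hat x=y$ almost surely, and it is *$n$-sparse* if $\|\hat x\|_0\le n$ almost surely. It is *blind* if, for every permutation matrix $\Pi$ and almost every input, $\hat x(\bar A\Pi,y)$ has the same distribution as $\Pi^{\mathrm T}\hat x(\bar A,y)$.

A blind estimator may know the problem dimensions and the sparsity level, but not which columns are fake. Without this requirement, interpolation is no constraint once $p_F\ge n$, because the fake features can fit any residual.

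The estimator $\bar A^+y$ in (1) is a blind interpolator. Basis pursuit,
$$\hat x^{\rm BP}=\arg\min\{\|x'\|_1:\bar Ax'=y\},$$
is an $n$-sparse blind interpolator.

### C. Sparse Unknowns and the Worst-Case MSE

For an integer $s\ge1$, let
$$\Theta=\{x_S:\|x_S\|_0\le s,\ \|x_S\|\le B\sigma\},\qquad\mathcal E(\hat x)=\sup_{x_S\in\Theta}\varepsilon_S/\sigma^2 .$$
Throughout the paper, $B\ge1$ and $\log B=o(n)$. The bound $B$ serves only to control exponentially unlikely events. Our main regime is
$$\ell=\log(p_S/s)\to\infty,\qquad R=\frac{2s\ell}{n}\to0.\tag{2}$$
In this regime, $\sigma^2R$ is the known minimax level for Gaussian designs [12]. We call an estimator *minimax* if $\mathcal E(\hat x)\sim R$.

## III. The Smallest MSE under Blind Interpolation

Our first main result gives the best possible replacement for (1).

**Theorem 1.** *Assume (2).*

*i) Every estimator, even one that knows $\sigma$ and which features are fake, satisfies $\mathcal E(\hat x)\ge(1-o(1))R$.*

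*ii) If $\bar p\ge n+2$, then every blind interpolator satisfies*
$$\mathcal E(\hat x)\ge(1-o(1))(V+R).$$

*iii) If $n=O(p_S)$ and $n+2\le\bar p\le np_S/s$, then there is a randomized blind interpolator with*
$$\mathcal E(\hat x)\sim V+R.$$
*It requires one linear program and one pseudoinverse, and it does not use $\sigma$.*

Proof: See Appendices B and C.

Part i) is essentially known [12], and it comes out of our proof of part ii). For $p_F=0$, the term $V$ is the cost of interpolation identified in [10]. The estimator in part iii) follows the two-step pattern of [10], in which a sparse estimate is corrected by a minimum-norm fit of its residual.

Theorem 1 has the following consequences:

1. The cost of fitting the noise and the cost of estimating $x_S$ add up. No blind interpolator can trade one against the other.
2. The peak of (1) near $\bar p=n$ is shared by all blind interpolators, linear or not.
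3. The logarithm in $R$ is $\log(p_S/s)$ rather than $\log(\bar p/s)$, although the estimator faces $\bar p$ candidate features.

### A. Effect of Fake Features

**Corollary 1.** *In the setting of Theorem 1 iii), a minimax blind interpolator exists if and only if*
$$\bar p\gg n\sqrt{\frac{p_S}{s\ell}}.$$

Proof: See Appendix F.

**Remark 1.** When $p_S$ itself does not exceed this order, fake features are *necessary* for a blind interpolator to be minimax.

## IV. Basis Pursuit with Fake Features

We now show that the minimax risk can also be reached by a standard estimator with no tuning parameter. Let
$$L=\log(\bar p/n).$$

**Theorem 2.** *Let $L\to\infty$ and $sL=o(n)$. Then, uniformly over $x_S\in\Theta$ and $1\le i\le\bar p$,*
$$\mathbb E(\hat x_i^{\rm BP}-x_i)^2\sim\min\Big\{x_i^2,\frac{2\sigma^2L}{n}\Big\}+\frac{\sigma^2}{\bar pL}.\tag{3}$$
*Consequently,*
$$\mathcal E(\hat x^{\rm BP})\sim\frac{2sL}{n}+\frac{p_S}{\bar pL}.\tag{4}$$

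Proof: See Appendix D.

Fake features dilute the noise in both (1) and (4). In (1) they shrink the whole signal towards zero. In (4) they only raise a threshold, whose square grows logarithmically in $\bar p$.

### A. The Number of Fake Features Needed

The second term of (4) decays more slowly than $V$. The next result shows that this is unavoidable for sparse solutions.

**Theorem 3.** *Assume (2) and $\bar p\ge n+2$. Every $n$-sparse blind interpolator satisfies*
$$\mathcal E(\hat x)\ge(1-o(1))\Big(R+\frac{p_S}{2\bar p(L+1)}\Big).$$

Proof: See Appendix E.

**Corollary 2.** *Assume (2) and $n+2\le\bar p\le np_S/s$.*

*i) If $\bar p\gg np_S/(s\ell^2)$, then basis pursuit is minimax.*

*ii) If this condition fails, then no $n$-sparse blind interpolator is minimax.*

*iii) If $\bar p\gg n$, then the worst-case MSE of basis pursuit is at most $2+o(1)$ times that of any $n$-sparse blind interpolator.*

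Proof: See Appendix F.

**Remark 2.** The choice $\bar p=np_S$ uses neither $s$ nor $\sigma$. If $p_S\to\infty$ and $s\log p_S=o(n)$, then (4) gives $\mathcal E(\hat x^{\rm BP})\sim2s\log(p_S)/n$. This is minimax when $s=p_S^{o(1)}$.

### B. The Output MSE

It was observed in [1] that the parameters may be estimated well while the output is predicted poorly. Under (2) and with $\bar p=\lfloor np_S/s\rfloor$, Theorem 2 gives $\varepsilon_F\sim\sigma^2/\ell$. Hence the output MSE approaches $\sigma^2$ no faster than logarithmically, while the same estimate is minimax for $x_S$.

## V. Discussions

As an example, let $p_S=2n$ and $s=\lfloor\sqrt n\rfloor$, so that $R\sim n^{-1/2}\log n$. Without fake features, every blind interpolator has $\mathcal E\ge1-o(1)$. With fake features and $\bar p\le np_S/s$, we obtain the following.

| Estimator | Minimax if and only if |
|---|---|
| Minimum $\ell_2$-norm interpolator | never, since $\varepsilon_S\ge\lVert x_S\rVert^2/4$ |
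| Basis pursuit | $\bar p\gg n^{3/2}/\log^2n$ |
| Best $n$-sparse blind interpolator | $\bar p\gg n^{3/2}/\log^2n$ |
| Best blind interpolator | $\bar p\gg n^{5/4}/\sqrt{\log n}$ |

Thus features that carry no information reduce the error of basis pursuit by a polynomial factor, down to the best value available to any estimator.

Our results are asymptotic, and we give no rates for the $o(1)$ terms. They require Gaussian noise, whereas (1) uses only its second moments. The condition $n=O(p_S)$ enters only in Theorem 1 iii) and Corollary 1. We do not know whether the factor 2 in Corollary 2 iii) is tight.

## VI. Conclusions

For sparse unknowns, Gaussian data and the range of model sizes in Theorem 1 iii), we have determined how much fake features can help a blind interpolator. The noise term found in [1] is optimal, and the only other unavoidable error is the minimax risk. With a suitable number of fake features, basis pursuit attains that risk. Extensions to correlated features and to a data-driven choice of $p_F$ remain open.

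## Appendix

Throughout the Appendix we scale to $\sigma=1$ and write $N=\bar p$ and $G=\bar A$. The letter $C$ denotes absolute constants. The standard Gaussian densities on $\mathbb R$ and $\mathbb R^N$ are $\phi$ and $\phi_N$.

### A. Preliminaries

Let $H$ be a $k\times m$ standard Gaussian matrix with $k\le m$. We use the following standard facts.

**(F1)** Each of the events $s_{\max}(H)>\sqrt m+\sqrt k+t$ and $s_{\min}(H)<\sqrt m-\sqrt k-t$ has probability at most $e^{-t^2/2}$ [16].

**(F2)** If $w$ is an independent standard Gaussian vector, then $\|H^+w\|^2$ is distributed as a ratio $\chi_k^2/\chi^2_{m-k+1}$ of independent variables. For $m\ge k+2$ its mean is $k/(m-k-1)$.

**(F3)** Let $\eta_b(t)=\operatorname{sign}(t)\max(|t|-b,0)$, let $t\sim\mathcal N(0,1)$, and let $\pi_b=\mathbb P(|t|>b)$. Given $|t|>b$, the variable $b|\eta_b(t)|$ has density proportional to $e^{-r-r^2/(2b^2)}$ on $r>0$. It is therefore stochastically dominated by a unit exponential variable, and $\mathbb E\eta_b(t)^2\sim2\pi_b/b^2$ as $b\to\infty$.

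The vector $x+G^+w$ is feasible for basis pursuit, so $\|\hat x^{\rm BP}-x\|\le\sqrt N(2\|x\|+\|G^+w\|)$. In the setting of Theorem 2 we have $\log N=o(n)$, and (F2) gives
$$\mathbb E\|\hat x^{\rm BP}-x\|^4\le e^{o(n)}.\tag{5}$$

Our tool for Theorem 2 expresses basis pursuit as reweighted soft thresholding. The link to soft thresholding is familiar from message passing [13]. The derivation uses the joint density of an estimate and its subgradient, as in [14], and is related to the facet distribution of Gaussian polytopes [15], [9].

For $a,b>0$ and $g\in\mathbb R^N$, apply $\eta_b$ entrywise and define
$$u=\eta_b(ax+g)-ax,\qquad z=g-u,\qquad J=\{j:|ax_j+g_j|>b\},$$
$$K=|J|,\qquad M=u^{\mathrm T}z,\qquad D=n(1+\|x_{J^c}\|^2)+\frac{(u_J^{\mathrm T}z_J)^2}{a^2b^2}.$$
Here $z$ is $ax+g$ clipped to $[-b,b]$, and $u_{J^c}=-ax_{J^c}$. When $K=n$, the Cauchy–Schwarz inequality gives
$$n\le D\le n(1+\|u\|^2/a^2).\tag{6}$$

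**Lemma 1.** *Let $N>n\ge2$. Then*
$$q(a,b,g)=2bD\,\mathbf 1\{K=n\}\,\phi(a-M/a)\,\phi_N(g)$$
*is a probability density on $(0,\infty)^2\times\mathbb R^N$. Under $q$, the vector $u/a$ is distributed as $\hat x^{\rm BP}-x$. Moreover, $a^2+\|u\|^2$ has the $\chi^2_{n+1}$ distribution, and $\|z\|^2+M^2/a^2$ has the $\chi^2_{N-n+2}$ distribution.*

Proof: See Appendix G.

### B. Proof of Theorem 1, Parts i) and ii)

*1) A prior with a small posterior mean.* Fix $\delta\in(0,1)$. Take $s$ disjoint blocks of size $d=\lfloor p_S/s\rfloor$ in $S$. Independently in each block, set one uniformly chosen entry to
$$\alpha=\sqrt{2(1-\delta)\ell/n},$$
and set all other entries to zero. Then $\|x_S\|^2=(1-\delta)R$, so $x_S\in\Theta$ for large $n$. We claim that $m=\mathbb E[x_S\mid G,y]$ satisfies
$$\mathbb E\|m\|^2=o(R).\tag{7}$$

Consider one block, with non-zero position $j_*$. By Jensen's inequality, revealing the other blocks can only increase the second moment of its posterior mean. We then observe $y'=\alpha G_{j_*}+w$. The posterior probabilities $\beta_j$ of the positions are proportional to $e^{\lambda_j}$, where
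$$\lambda_j=\alpha G_j^{\mathrm T}y'-\alpha^2\|G_j\|^2/2.$$
The second moment in question is $\alpha^2\,\mathbb E\sum_j\beta_j^2=\alpha^2\,\mathbb E\beta_{j_*}$. It suffices to show that $\beta_{j_*}\to0$ in probability.

In probability, $\lambda_{j_*}/\ell\to1-\delta$ and $\|y'\|^2/n\to1$. Call a position $j\ne j_*$ in the block *good* if
$$\sqrt{(2-\delta)\ell}\le G_j^{\mathrm T}y'/\|y'\|\le\sqrt{2\ell}$$
and the component of $G_j$ orthogonal to $y'$ has squared norm at most $n$. Given $(j_*,y')$, the positions are good independently, each with probability $e^{-(1-\delta/2+o(1))\ell}$. Since $d\sim e^\ell$, the number of good positions tends to infinity in probability.

Every good position has $\|G_j\|^2\le n+2\ell\sim n$, and hence
$$\lambda_j/\ell\ge\sqrt{(2-2\delta)(2-\delta)}-(1-\delta)-o_{\mathbb P}(1),$$
with an error term that does not depend on $j$. The constant on the right exceeds $1-\delta$. With probability tending to one, all good positions therefore have $\beta_j\ge\beta_{j_*}$. This proves (7).

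Consider any estimator with finite risk. Under the prior, $\mathbb E[\hat x_S^{\mathrm T}x_S]=\mathbb E[\hat x_S^{\mathrm T}m]$. Expanding the square and using (7) with the Cauchy–Schwarz inequality, we obtain
$$\mathcal E(\hat x)\ge\mathbb E\|\hat x_S-x_S\|^2\ge(1-o(1))\big(\mathbb E\|\hat x_S\|^2+(1-\delta)R\big).\tag{8}$$
The $o(1)$ does not depend on the estimator. Part i) follows by letting $\delta\to0$.

*2) Interpolation forces $\hat x_S$ to be large.* Condition on $x$, and let $T$ be its support, so that $|T|=s$. Project $G\hat x=y$ onto the orthogonal complement of the columns of $G_T$. This gives
$$G'\hat x_{T^c}=w',\tag{9}$$
where $G'\in\mathbb R^{(n-s)\times(N-s)}$ and $w'\in\mathbb R^{n-s}$ are independent and standard Gaussian. By (F2),
$$\mathbb E\|\hat x_{T^c}\|^2\ge\mathbb E\|G'^+w'\|^2=\frac{n-s}{N-n-1}.$$

Permuting the columns outside $T$ preserves the distribution of $(G,y)$. The entries of $\hat x_{T^c}$ are therefore exchangeable for a blind estimator, and
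$$\mathbb E\|\hat x_S\|^2\ge\frac{p_S-s}{N-s}\,\mathbb E\|\hat x_{T^c}\|^2.\tag{10}$$
Since $s\ll p_S$ and $s\ll n$, the right-hand side is at least $(1-o(1))V$. Inserting this in (8) and letting $\delta\to0$ proves part ii). ∎

### C. Proof of Theorem 1, Part iii)

We use Theorem 2, whose proof does not depend on Theorem 1. Let $N'=\lceil n\ell p_S/s\rceil$, so that $\log(N'/n)\sim\ell$. The estimator draws $N'-N$ further standard Gaussian columns and runs basis pursuit on all $N'$ columns. With $\tilde x$ denoting the first $N$ entries of the result, it returns
$$\hat x=\tilde x+G^+(y-G\tilde x).$$
This is a blind interpolator. With $h=\tilde x-x$ and $P=G^+G$,
$$\hat x-x=h+G^+w-Ph.$$

*1) The main terms.* Let $T\subset S$ be a set of size $s$ containing the support of $x$. Theorem 2, applied with model size $N'$, gives
$$\mathbb E\|h_T\|^2\le(1+o(1))R,\qquad\mathbb E\|h_{S\setminus T}\|^2=o(R),\qquad\mathbb E\|h_{T^c}\|^2=O(\ell^{-2}).\tag{11}$$
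The last bound uses $N\le np_S/s$.

The entries of $G^+w$ are exchangeable. By (F2), $\mathbb E\|(G^+w)_S\|^2=V$ and $\mathbb E\|(G^+w)_T\|^2=sV/p_S=o(V)$. Minkowski's inequality, applied separately on $T$ and on $S\setminus T$, gives
$$\mathbb E\|(h+G^+w)_S\|^2\le(1+o(1))(R+V).$$
It remains to show that $\mathbb E\|(Ph)_S\|^2=o(V)$. Note that $V\ge np_S/N^2$.

*2) The case $N\le9n$.* Since $n=O(p_S)$, the quantity $V$ is bounded away from zero. By (11), $\mathbb E\|Ph\|^2\le\mathbb E\|h\|^2\to0$.

*3) The case $N>9n$.* We use (F1), the bound $\binom Nn\le(eN/n)^n$ and $\log(N/n)\le\ell$. They show that, with probability at least $1-3e^{-n/2}$,
$$s_{\min}(G)\ge\sqrt N/3,\qquad\|G_T\|\le3\sqrt n,\qquad\max_{|I|\le n}\|G_I\|^2\le Cn\ell .$$
By (5) and the Cauchy–Schwarz inequality, the complementary event contributes an exponentially small amount to $\mathbb E\|Ph\|^2$. This amount is $o(n^2/N^2)$.

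The vector $h_{T^c}$ has at most $n$ non-zero entries. On the above event we therefore have
$$\|Ph\|^2\le\frac9N\|Gh\|^2\le\frac{Cn}{N}\big(\|h_T\|^2+\ell\|h_{T^c}\|^2\big),$$
and (11) gives $\mathbb E\|Ph\|^2=o(n/N)$. The entries of $Ph$ outside $T$ are exchangeable, so
$$\mathbb E\|(Ph)_{S\setminus T}\|^2\le\frac{p_S}{N}\,\mathbb E\|Ph\|^2=o(V).$$
Finally, on the same event,
$$\|(Ph)_T\|^2=\|G_T^{\mathrm T}(GG^{\mathrm T})^{-1}Gh\|^2\le\frac{81n}{N}\|Ph\|^2 .$$
Hence $\mathbb E\|(Ph)_T\|^2=o(n^2/N^2)$, which is $o(V)$ because $n=O(p_S)$.

All bounds are uniform over $\Theta$. Thus $\mathcal E(\hat x)\le(1+o(1))(V+R)$, and part ii) gives the reverse inequality. ∎

### D. Proof of Theorem 2

Fix a small $\delta>0$. All statements below hold for large $n$, uniformly in $x_S$ and $i$, and the constants in $O(\delta)$ are absolute. A quantity is *negligible* if its absolute value is at most $e^{-cn}$ for some $c=c(\delta)>0$. Since $\log N=o(n)$, it stays negligible when multiplied by a fixed power of $N$.

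*1) Localization.* Let
$$\mathcal A=\{(a,b):|a^2/n-1|\le2\delta,\ |N\pi_b/n-1|\le\delta\}.$$
By (F3), the condition on $b$ implies
$$b^2\sim2L,\qquad\mathbb E\eta_b(t)^2=(1+O(\delta))\frac{n}{NL}.\tag{12}$$
We claim that, outside an event of negligible $q$-probability,
$$(a,b)\in\mathcal A\quad\text{and}\quad\|u\|^2\le\delta n.\tag{13}$$

First fix $(a,b)$ and let $g$ be standard Gaussian. There is $c_0=c_0(\delta)>0$ such that the following two bounds hold.

- Suppose that $|N\pi_b/n-1|>\delta$. The count $K$ differs by at most $s=o(n)$ from a binomial variable with parameters $(N,\pi_b)$. Chernoff's bound gives $\mathbb P(K=n)\le e^{-c_0n}$.
- Suppose that $|N\pi_b/n-1|\le\delta$. We have $u_j=\eta_b(g_j)$ if $x_j=0$, and $|u_j|\le|g_j|+b$ for all $j$. Hence $\mathbb E\|u\|^2=O(n/L+sL)=o(n)$. Since $\|u\|$ is a 1-Lipschitz function of $g$, Gaussian concentration gives $\mathbb P(\|u\|^2>\delta n)\le e^{-c_0n}$.

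Next consider the density $q$, under which $b\le\|z\|$. Lemma 1, chi-square tail bounds and Markov's inequality with (5) show that, outside an event of negligible probability,
$$|a^2+\|u\|^2-n|\le\delta n,\qquad b^2\le2N,\qquad1+\|u\|^2/a^2\le e^{c_0n/2}.$$
Where these inequalities hold, $(a,b)$ lies in a rectangle of area $e^{o(n)}$, and (6) gives
$$q\le e^{c_0n/2+o(n)}\,\mathbf 1\{K=n\}\,\phi_N(g).$$
Integrating the two Gaussian bounds over this rectangle proves the conditions on $b$ and $\|u\|$ in (13). The condition on $a$ then follows from $|a^2+\|u\|^2-n|\le\delta n$.

*2) A simpler density.* Define $\psi(r)=\max\{\phi(r),\phi(\delta a)\}$ and
$$\tilde q=2bn\,\mathbf 1_{\mathcal A}\,\mathbf 1\{K=n\}\,\psi(a-M/a)\,\phi_N(g).$$
By (6), $D\ge n$ everywhere, and $D\le(1+2\delta)n$ on (13). By (5) and the Cauchy–Schwarz inequality, the complement of (13) contributes a negligible amount to $\int(u_i^2/a^2)\,q$. On $\mathcal A$, the difference $\psi-\phi$ is uniformly negligible, and $|u_i|\le|g_i|+b$. Together these facts give
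$$\int\tilde q=1+O(\delta),\qquad n\,\mathbb E(\hat x_i^{\rm BP}-x_i)^2=(1+O(\delta))\int u_i^2\,\tilde q+\text{negligible}.\tag{14}$$
The function $\log\psi$ is $\delta a$-Lipschitz. Hence, for all real $r$ and $m$,
$$e^{-\delta|m|}\le\frac{\psi(r-m/a)}{\psi(r)}\le e^{\delta|m|}.\tag{15}$$

*3) Removing the constraint $K=n$.* Fix $(a,b)\in\mathcal A$ and let $g$ be standard Gaussian. Put
$$I_j=\mathbf 1\{j\in J\},\qquad m_j=u_jz_j,\qquad K'=K-I_i,\qquad M'=M-m_i,$$
$$\Psi=\psi(a-M'/a),\qquad\Lambda_k=\mathbb E[\mathbf 1\{K'=k\}\Psi].$$
We show that
$$\Lambda_{n-1}=(1+O(\delta))\Lambda_n.\tag{16}$$

Let $Z=\{j\ne i:x_j=0\}$, so that $|Z|\sim N$. By symmetry, the number
$$\Gamma=\mathbb E\big[\mathbf 1\{K'-I_j=n-1\}\,\psi\big(a-(M'-m_j)/a\big)\big]$$
is the same for all $j\in Z$. The random variable inside this expectation does not involve $g_j$. For $j\in Z$ we have $m_j=b|\eta_b(g_j)|$, which vanishes when $I_j=0$. Independence, (15) and (F3) therefore give
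$$\mathbb E[(1-I_j)\mathbf 1\{K'=n-1\}\Psi]=(1-\pi_b)\Gamma,$$
$$\mathbb E[I_j\mathbf 1\{K'=n\}\Psi]=(1+O(\delta))\pi_b\Gamma.$$

Sum both identities over $j\in Z$. On $\{K'=n-1\}$, the sum $\sum_{j\in Z}(1-I_j)$ lies in $[N-n-s,N]$, so $\Lambda_{n-1}\sim\Gamma$. On $\{K'=n\}$, the sum $\sum_{j\in Z}I_j$ lies in $[n-s,n]$, so $n\Lambda_n=(1+O(\delta))N\pi_b\Gamma$. Since $N\pi_b=(1+O(\delta))n$, this proves (16).

Now integrate $\tilde q$ over all $g_j$ with $j\ne i$, and write $t=g_i$. By (15) and (16), the result has the form
$$\omega(a,b)\,\phi(t)\,W(a,b,t),\qquad|\log W|\le C\delta(1+|m_i|),\tag{17}$$
where $\omega=2bn\Lambda_n\mathbf 1_{\mathcal A}$.

*4) The scalar problem.* Let $\mathbb E_t$ denote expectation over $t\sim\mathcal N(0,1)$, and put
$$\mu=ax_i,\qquad\nu=\min\{\sqrt n|x_i|,\sqrt{2L}\}.$$
On $\mathcal A$ we have $\min(|\mu|,b)=(1+O(\delta))\nu$. We show that
$$\int u_i^2\,\tilde q=(1+O(\delta^{1/4}))\Big(\nu^2+\frac n{NL}\Big).\tag{18}$$

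*Case $\nu\le L^{-1/2}$.* Here $|\mu|=(1+O(\delta))\nu$ and $|u_i-\eta_b(t)|\le|\mu|$, so $|m_i|\le b|\eta_b(t)|+2$. By (17),
$$|W-1|\le C\delta\,e^{b|\eta_b(t)|/2}.$$
Using (F3), we obtain
$$\mathbb E_t|W-1|=O(\delta),\qquad\mathbb E_t\big[u_i^2|W-1|\big]=O(\delta)\,(\mu^2+\pi_b/b^2).$$
The first bound and (14) give $\int\omega=1+O(\delta)$.

As a function of $\mu$, the quantity $\mathbb E_tu_i^2$ has derivative $2\mu\,\mathbb P(|\mu+t|\le b)$. Therefore
$$\mathbb E_tu_i^2=\mathbb E_t\eta_b(t)^2+(1+o(1))\mu^2 .$$
Together with (12), this proves (18).

*Case $\nu>L^{-1/2}$.* We use $|u_i|\le|t|+b$ and $|m_i|\le2b^2+t^2$. By (17) and Jensen's inequality, $\mathbb E_tW\ge e^{-C\delta L}$. Then (14) gives $\int\omega\le2e^{C\delta L}$.

Put $\gamma=\delta^{1/4}$. For small $\delta$, (17) and a Gaussian tail bound give
$$\int_{|g_i|>\gamma b}(1+u_i^2)\,\tilde q\le e^{C\delta L}\sup_{\mathcal A}Cb^2e^{-\gamma^2b^2/4}\le e^{-\gamma^2L/4}=o(\min\{1,\nu^2\}).$$

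On $\{|t|\le\gamma b\}$ we have $|u_i|=(1+O(\gamma))\min(|\mu|,b)$. Indeed, if $|\mu|\le b/2$, then $u_i=-\mu$. Otherwise, $u_i$ is 1-Lipschitz in $t$ and has absolute value $\min(|\mu|,b)\ge b/2$ at $t=0$. Hence $\int u_i^2\,\tilde q=(1+O(\gamma))\nu^2$. Since $n/(NL)=e^{-L}/L=o(\nu^2)$, this proves (18).

Combining (14) with (18) and letting $\delta\to0$ proves (3). Summing (3) over $i\in S$ gives the upper bound in (4). It is attained asymptotically by a vector with $s$ entries equal to $\sqrt{2L/n}$, which lies in $\Theta$ for large $n$. ∎

### E. Proof of Theorem 3

We bound $\|\hat x_{T^c}\|$ by a correlation argument of the kind used in [10], [11]. In (9), the vector $f=G'^{\mathrm T}w'/\|w'\|$ is standard Gaussian and independent of $w'$. Let $Y=\max_{|I|\le n}\|f_I\|^2$. For an $n$-sparse interpolator,
$$\|w'\|=f^{\mathrm T}\hat x_{T^c}\le\sqrt Y\,\|\hat x_{T^c}\|.$$
Since $\mathbb P(f_1^2>r)\le e^{-r/2}$,
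$$\mathbb EY\le2nL+N\,\mathbb E\max(f_1^2-2L,0)\le2nL+2Ne^{-L}=2n(L+1).$$
Independence and Jensen's inequality give
$$\mathbb E\|\hat x_{T^c}\|^2\ge\frac{n-s}{2n(L+1)}.$$
The result follows from (10) and (8) by letting $\delta\to0$. ∎

### F. Proofs of Corollaries 1 and 2

By Theorem 1, a minimax blind interpolator exists if and only if $V=o(R)$. Since $R\to0$ and $n=O(p_S)$, this condition forces $N\gg n$. The condition in Corollary 1 also forces $N\gg n$. When $N\gg n$ we have $V\sim np_S/N^2$, so the two conditions are equivalent.

In Corollary 2 we have $L\le\ell$. In part i), $e^L\gg e^\ell/\ell^2$, so $L\sim\ell$ and $p_S/(NL)=o(R)$. The claim follows from (4). For part ii), Theorem 3 shows that a minimax $n$-sparse blind interpolator requires $p_S/(N(\ell+1))=o(R)$, which is the stated condition. For part iii), (4) gives $\mathcal E(\hat x^{\rm BP})\le(1+o(1))(R+p_S/(NL))$, and we compare this with Theorem 3. ∎

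### G. Proof of Lemma 1

*1) A row and a column of a Gaussian quotient.* The standard Cauchy density on $\mathbb R^k$ is $c_k(r)=\gamma_k(1+\|r\|^2)^{-(k+1)/2}$. It is the density of a standard Gaussian vector divided by an independent standard Gaussian scalar. Its constant satisfies
$$\gamma_k\tau^{-k-1}=2(2\pi)^{-(k+1)/2}\int_0^\infty a^ke^{-a^2\tau^2/2}\,da,\qquad\tau>0.\tag{19}$$

Let $U=Q^{-1}H$, where $Q\in\mathbb R^{n\times n}$ and $H\in\mathbb R^{n\times m}$ are independent and standard Gaussian. Write the first column of $U$ as $(\alpha,r_1)$ and its first row as $(\alpha,r_2)$. We claim that $(\alpha,r_1,r_2)$ has density
$$\frac{c_n(\alpha,r_1)\,c_m(\alpha,r_2)}{c_1(\alpha)}.\tag{20}$$

Write $Q=[Q_1,Q_2]$, where $Q_1$ is the first column, and let $H_1$ be the first column of $H$. Let $\vartheta=\vartheta(Q_2)$ be a unit vector orthogonal to the columns of $Q_2$. The first row of $U$ is $\vartheta^{\mathrm T}H/\vartheta^{\mathrm T}Q_1$, which has density $c_m$. The first column is rotationally invariant with a standard Cauchy first entry, so it has density $c_n$. Moreover,
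$$r_1=Q_2^+H_1-\alpha\,Q_2^+Q_1 .$$

Given $Q_2$, the pair $(\vartheta^{\mathrm T}H,\vartheta^{\mathrm T}Q_1)$ is standard Gaussian and independent of $(Q_2^+H_1,Q_2^+Q_1)$. The first row of $U$ is therefore independent of the latter pair. Thus $r_1$ and $r_2$ are conditionally independent given $\alpha$, which proves (20).

*2) The density of a candidate solution.* Fix a set $J$ of $n$ indices and signs $\xi\in\{\pm1\}^J$. Define $x'$, $h$ and $\zeta$ by
$$x'_J=G_J^{-1}y,\qquad x'_{J^c}=0,\qquad h=x'-x,\qquad\zeta=G^{\mathrm T}G_J^{-\mathrm T}\xi .$$
Then $Gh=w$ and $\zeta_J=\xi$. Put $m=N-n+1$, $U=G_J^{-1}[G_{J^c},w]$ and $\kappa=(x_{J^c},1)\in\mathbb R^m$. We have
$$h_J=U\kappa,\qquad(\zeta_{J^c},\,h^{\mathrm T}\zeta)=U^{\mathrm T}\xi.$$

The distribution of $U$ is invariant under rotations on either side. We may therefore apply (20) in orthonormal bases whose first vectors are $\xi/\sqrt n$ and $\kappa/\|\kappa\|$. In these bases,
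$$\tau^2:=1+\|h\|^2=\|\kappa\|^2(1+\alpha^2+\|r_1\|^2),$$
$$\rho^2:=\|\zeta\|^2+(h^{\mathrm T}\zeta)^2=n(1+\alpha^2+\|r_2\|^2),$$
$$D:=n\|\kappa\|^2+(\xi^{\mathrm T}h_J)^2=n\|\kappa\|^2(1+\alpha^2).$$

The linear map $(\alpha,r_1,r_2)\mapsto(h_J,\zeta_{J^c})$ is block triangular, with absolute determinant $\|\kappa\|^n\cdot n^{(m-1)/2}/\|\kappa\|$. The factor $1/\|\kappa\|$ is the Jacobian of the projection of $\kappa^\perp$ onto the first $m-1$ coordinates. Hence $(h_J,\zeta_{J^c})$ has density
$$\frac{\pi\gamma_n\gamma_mD}{\tau^{n+1}\rho^{m+1}}=\frac{2D}{(2\pi)^{(N+1)/2}}\int_0^\infty\!\!\int_0^\infty a^nb^me^{-(a^2\tau^2+b^2\rho^2)/2}\,da\,db,\tag{21}$$
where the equality follows from (19).

*3) Selecting the optimal candidate.* Call $(J,\xi)$ *admissible* if $\operatorname{sign}(x'_J)=\xi$ and $|\zeta_j|<1$ for all $j\notin J$. Since the density (21) exists, almost surely no candidate has a zero entry in $x'_J$ or an entry $\pm1$ in $\zeta_{J^c}$.

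The linear program has a basic optimal solution, and by duality this solution gives an admissible pair. Conversely, the vector $\zeta$ of an admissible pair certifies that $x'$ is the unique minimizer. Thus exactly one pair is admissible almost surely. The distribution of basis pursuit and its certificate is obtained by restricting (21) to the admissible region of each pair.

*4) Change of variables.* Regard the integrand in (21), including its prefactor, as a joint density with $(a,b)$. Given $(h,\zeta)$, the variables $a^2\tau^2$ and $b^2\rho^2$ then have the $\chi^2_{n+1}$ and $\chi^2_{m+1}$ distributions.

For fixed $(a,b)$, put $g=ah+b\zeta$, so that $ax+g=ax'+b\zeta$. Up to null sets, this maps the disjoint union of the admissible regions bijectively onto $\{K=n\}$, with Jacobian $a^nb^{N-n}$. Under this map, $u=ah$ and $z=b\zeta$, and the two definitions of $D$ agree. Finally,
$$a^2\tau^2=a^2+\|u\|^2,\qquad b^2\rho^2=\|z\|^2+M^2/a^2,$$
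and the sum of these two quantities is $\|g\|^2+(a-M/a)^2$. The joint density of $(a,b,g)$ is therefore $q$. ∎
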